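\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[text={6.5in,9.0in},centering]{geometry}
\usepackage{hyperref}

\newtheorem{result}{Result}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\oS}{\overline{S}}
\newcommand{\tl}{\tilde{l}}

\title{When the Price of Anarchy is Bounded for Congestion Games with Regular Superpolynomial Latency Costs and Minor-Closed Strategy Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unsplittable congestion games in which players of bounded weight choose sets of resources, and the social cost is the total weighted latency. With unrestricted strategy sets, the price of anarchy ($PoA$) is bounded for polynomial latencies of fixed degree and unbounded for latencies as slow as $x^{\log x}$. Kannan, Busch and Spirakis asked whether restricting the strategy sets can restore a bound for superpolynomial latencies.

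We decide boundedness for every class of strategy sets closed under deleting and contracting resources, and every finite regular set of positive non-decreasing latency functions. Regularity is a non-oscillation condition met by all formulas built from $\exp$ and $\log$. The answer depends on one parameter $\rho$ of the class: the number of resources a player may need in order to replace a single one. Suppose that all resources share a latency $l$. If $1\le\rho<\infty$, as for matroids and for strategies of bounded size, the $PoA$ is bounded if and only if $l(x)=e^{O(\sqrt x)}$. If $\rho=\infty$, it is bounded if and only if $l$ is polynomially bounded. Several latency functions require one further compatibility condition. In the bounded superpolynomial cases we also find the exact limit of the worst $PoA$ under heavy load. For $1\le\rho<\infty$ and weights at most $w$, it is $\rho^a$ for $e^{x^a}$ with $0<a<1/2$, and $\sqrt\rho\,e^{wb^2/4}$ for $e^{b\sqrt x}$ with $b>0$. The bounds cover pure and mixed Nash equilibria and any numbers of players and resources. They fail for coarse correlated equilibria, so they cannot be obtained by smoothness.
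\end{abstract}

\section{Introduction}

In a weighted congestion game, each player selects a set of resources from a list of allowed strategies and places its whole weight on every resource selected. The latency of a resource is a function of its congestion, the total weight placed on it. A player pays the sum of the latencies of its resources, and the social cost adds up these payments in proportion to the weights. The \emph{price of anarchy} compares the social cost of the worst Nash equilibrium with the least possible social cost.

For polynomial latencies of fixed degree with non-negative coefficients, the $PoA$ is at most a constant, whatever the strategy sets. Kannan, Busch and Spirakis \cite{KBS} showed that this fails for two large families of superpolynomial latencies. They closed by asking whether restrictions on the strategy sets or on the network can keep the $PoA$ bounded for such latencies.

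Restricted strategy sets are common in applications. A job picks one of the machines able to run it, a broadcast picks a spanning tree, and a packet picks a route with few hops. In each case, a player that gives up one resource can make up for it with a bounded number of others. We show that, for minor-closed classes and regular latencies, this is the property that matters. For a common latency function it moves the boundary of bounded $PoA$ from polynomial growth to $e^{O(\sqrt x)}$. No minor-closed class that leaves the players a choice moves the boundary further.

Congestion games are due to Rosenthal \cite{Ros}, and the $PoA$ to Koutsoupias and Papadimitriou \cite{KP}. Polynomial latencies were settled in \cite{AAE,CK,Aland}. For unrestricted strategy sets, smoothness gives tight bounds for general sets of latencies \cite{Rough}, under closure assumptions in the weighted case \cite{BGR}. Among restricted games, Fotakis \cite{Fot} treats symmetric games on extension-parallel networks. Bil\`o and Vinci \cite{BV} give broad conditions under which singleton strategies are no better than general ones. Suri, T\'oth and Zhou \cite{STZ} and Caragiannis et al.\ \cite{CFKKM} show that singleton strategies do improve the constant when all resources have the same linear latency. Our lower bounds adapt the layered instances of this load balancing literature, together with Pigou's example \cite{Pig}. Classifying games by the structure of the individual strategy sets follows Ackermann, R\"oglin and V\"ocking \cite{ARV}, who did so for the convergence of best responses.

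Heavy load has mostly been studied on a fixed network. There the $PoA$ tends to $1$ for nonatomic games with regularly varying latencies \cite{CCMS,WMCX}, and for atomic games with bounded weights and polynomial latencies \cite{WMRX}. All these latencies are polynomially bounded. Our bounds concern faster growth and are uniform in the number of resources. We know of no earlier classification of this kind.

\section{Contributions: Structural Characterization of PoA Boundedness}

A \emph{strategy set} $\cS$ is a non-empty finite family of finite sets of resources, none of which contains another. A strategy that properly contained another would be of no use to the player or to the optimum.

\begin{definition}
The \emph{replacement number} $\rho(\cS)$ is the least $k\ge0$ with the following property. For all $S,S'\in\cS$ and $a\in S\setminus S'$, there is a set $B\subseteq S'\setminus S$ with $|B|\le k$ such that $(S\setminus\{a\})\cup B$ contains a member of $\cS$. For a class $\cC$ of strategy sets, $\rho(\cC)=\sup_{\cS\in\cC}\rho(\cS)$.
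\end{definition}

This is the covering counterpart of Mestre's $k$-extendibility \cite{Mes}. We have $\rho(\cS)=0$ exactly when $\cS$ has one strategy. The bases of a matroid of any rank have $\rho\le1$. Strategies of size at most $k$ have $\rho\le k$. So do the minimal vertex covers of a graph of maximum degree $k$, since a vertex can be replaced by its neighbors.

\begin{definition}
To \emph{delete} a resource from $\cS$ is to keep the strategies that avoid it, provided there is one. To \emph{contract} it is to remove it from all strategies and keep the minimal sets that result. A class $\cC$ is \emph{minor-closed} if it is closed under deletion, contraction and renaming of resources.
\end{definition}

These operations make a resource unavailable and free, respectively. The class of matroid basis families is minor-closed with $\rho=1$. The class of all strategy sets with strategies of size at most $k$ is minor-closed with $\rho=k$.

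A \emph{latency function} is a non-decreasing map $l:[0,\infty)\to(0,\infty)$. It is \emph{superpolynomial} if it is not bounded by a polynomial. Its \emph{elasticity} is $\eta_l(x)=xl'(x)/l(x)$. Logarithms are natural.

\begin{definition}\label{def:regular}
A finite set $\cL$ of latency functions is \emph{regular} if the following hold.
\begin{enumerate}
\item For large $x$, each $l\in\cL$ is twice continuously differentiable and $\eta_l$ is monotone.
\item For each superpolynomial $l\in\cL$, these limits exist in $[0,\infty]$:
\[
\alpha_l=\lim_{x\to\infty}\frac{x\,\eta_l'(x)}{\eta_l(x)},\qquad
\beta_l=\lim_{x\to\infty}\frac{\eta_l(x)^2}{x}.
\]
\item For superpolynomial $l,\tl\in\cL$, the ratio $\eta_l(x)/\eta_{\tl}(y)$ has a limit in $[0,\infty]$ as $l(x)=\tl(y)\to\infty$.
\end{enumerate}
A single function $l$ is regular if $\{l\}$ is.
\end{definition}

A finite set is regular whenever its members are given, for large $x$, by formulas built from real constants, $x$, arithmetic operations, $\exp$ and $\log$. Indeed, every function in Definition~\ref{def:regular} is then definable in the real exponential field. That structure is o-minimal \cite{Wil}, so all these functions are eventually monotone.

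\begin{definition}
Two latency functions are \emph{power-equivalent} if there is a $p\ge1$ such that $l(x)\le\tl(x^p)$ and $\tl(x)\le l(x^p)$ for all large $x$. A set $\cL$ is \emph{moderate} if every member is $e^{O(\sqrt x)}$ and any two unbounded members are power-equivalent.
\end{definition}

For example, any finite set of functions $c\,e^{bx^a}$ with $b,c>0$ and $0<a\le1/2$ is regular and moderate.

Let $\cG(\cC,\cL,w)$ be the family of games with strategy sets from $\cC$, latencies from $\cL$ and weights in $(0,w]$. The numbers of players and resources are arbitrary, and the strategy sets of different players may overlap in any way. Let $PoA(\cC,\cL,w)$ be the supremum of the $PoA$ over this family.

\begin{result}\label{res:class}
Let $\cC$ be minor-closed, let $\cL$ be regular, and let $w>0$. Then $PoA(\cC,\cL,w)$ is finite if and only if at least one of the following holds:
\begin{enumerate}
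\item[(i)] $\rho(\cC)=0$;
\item[(ii)] every function in $\cL$ is polynomially bounded;
\item[(iii)] $\rho(\cC)<\infty$ and $\cL$ is moderate.
\end{enumerate}
This holds for mixed and for pure Nash equilibria, and also when all weights equal $w$. Sufficiency does not need $\cC$ to be minor-closed.
\end{result}

The sufficiency of (i) is trivial and that of (ii) is standard. The new content is that (iii) is sufficient and that the list is complete.

In case (iii) we also find the exact value under heavy load. Let $PoA^\infty(\cC,\cL,w)$ be the limit, as $M\to\infty$, of the worst $PoA$ among games whose optimum has average latency at least $M$ (see Section~\ref{sec:model}). Suppose that $\cL$ is regular and moderate and has a superpolynomial member $l^\circ$. Let $\cL^+$ be the set of its unbounded members. They are all superpolynomial, being power-equivalent to $l^\circ$. For $l\in\cL^+$, let $\gamma_l$ be the limit of $\eta_l(x)/\eta_{l^\circ}(y)$ as $l(x)=l^\circ(y)\to\infty$. By Lemma~\ref{lem:growth} below, $\alpha_l$ and $\beta_l$ are finite and $0<\gamma_l<\infty$. Define
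\begin{equation}\label{eq:Lambda}
\Lambda_k=\min_{\mu>0}\ \max_{l\in\cL^+}\ k^{\alpha_l}\,e^{w\beta_l}\,\frac{e^{\mu\gamma_l-1}}{\mu\gamma_l}.
\end{equation}

\begin{result}\label{res:exact}
Let $\cC$ be minor-closed with $\rho(\cC)=k$, where $1\le k<\infty$. Let $\cL$ be regular and moderate with a superpolynomial member. Then, for mixed and for pure Nash equilibria,
\[
PoA^\infty(\cC,\cL,w)=\Lambda_k .
\]
For a single function $l$, this value is $k^{\alpha_l}e^{w\beta_l}$.
\end{result}

The table gives examples, with all resources sharing one latency function and $1\le k<\infty$.

\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
$l(x)$ for large $x$ & $\rho(\cC)=k$ & $\rho(\cC)=\infty$\\ \hline
$e^{\log^{1+\epsilon}x}$, $\epsilon>0$ & bounded, $PoA^\infty=1$ & unbounded\\
$e^{x^a}$, $0<a<1/2$ & bounded, $PoA^\infty=k^a$ & unbounded\\
$e^{b\sqrt x}$, $b>0$ & bounded, $PoA^\infty=\sqrt k\,e^{wb^2/4}$ & unbounded\\
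$e^{\sqrt x\log\log x}$, $2^x$, $x^x$ & unbounded & unbounded
\end{tabular}
\end{center}

The first row is the slowly growing family of \cite{KBS}. For it, a finite replacement number makes equilibria asymptotically optimal under heavy load.

Smoothness bounds always extend to coarse correlated equilibria \cite{Rough}. The next result therefore shows that case (iii) needs a different method.

\begin{result}\label{res:fragile}
Let $l$ be regular and superpolynomial, and let $w,\epsilon>0$. Consider games with singleton strategies, weights at most $w$ and latency $l$ on every resource. In these games, both coarse correlated equilibria and pure $(1+\epsilon)$-approximate equilibria can cost arbitrarily many times the optimum.
\end{result}

\noindent\emph{Remark}: Some regularity is needed even in case (ii), and hence in the corresponding statement of \cite{KBS}. Let $l(x)=j!$ for $j!\le x<(j+1)!$, and $l(x)=1$ for $x<1$. Then $l(x)=O(x)$. Yet the proof of Lemma~\ref{lem:unbounded}(a), with $w=1$ and $x=j!$, gives an unbounded $PoA$ for unrestricted strategy sets. Step functions serve a similar purpose in \cite{CCS}.

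\section{Game Formulation}\label{sec:model}

A game $G\in\cG(\cC,\cL,w)$ consists of:
\begin{itemize}
\item a finite set $\Pi$ of players, where player $i$ has weight $w_i\in(0,w]$;
\item a finite set $R$ of resources, where resource $r$ has latency function $l_r\in\cL$;
\item for each player $i$, a strategy set $\cS_i\in\cC$ of subsets of $R$.
\end{itemize}
A \emph{state} $S=(S_i)_{i\in\Pi}$ picks $S_i\in\cS_i$ for each $i$. The congestion of $r$ is $C_r(S)=\sum_{i:r\in S_i}w_i$, and player $i$ pays $\sum_{r\in S_i}l_r(C_r(S))$. The \emph{social cost} and the \emph{volume} of $S$ are
\[
SC(S)=\sum_{r\in R}C_r(S)\,l_r(C_r(S)),\qquad V(S)=\sum_{r\in R}C_r(S).
\]
We ignore games in which every strategy is empty. The ratio $SC(S)/V(S)$ is the \emph{average latency} of $S$, and it is at least $\min_{l\in\cL}l(0)>0$. We write $S^*$ for a state of least social cost.

A \emph{mixed Nash equilibrium} $\sigma$ is a product distribution on states in which every strategy used by a player minimizes its expected cost against the other players. It is \emph{pure} if it is a single state. We write $SC(\sigma)$ for the expected social cost, and set
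\[
PoA(G)=\sup_\sigma\frac{SC(\sigma)}{SC(S^*)},\qquad
PoA^\infty(\cC,\cL,w)=\lim_{M\to\infty}\ \sup_{G:\ SC(S^*)\ge M\,V(S^*)}PoA(G).
\]
The last supremum is over the games of $\cG(\cC,\cL,w)$ that have such an optimal state. Our upper bounds hold for all mixed equilibria and our lower bounds use pure ones, so the results hold under either convention.

A \emph{coarse correlated equilibrium} is a distribution on states under which no player lowers its expected cost by always playing one fixed strategy. A state is a \emph{$(1+\epsilon)$-approximate equilibrium} if no player can lower its cost by a factor greater than $1+\epsilon$.

\section{Preliminaries}

Proofs of the lemmas are in the Appendix. The \emph{$k$-fork} is the strategy set $\{\{a\},\{b_1,\dots,b_k\}\}$ on $k+1$ distinct resources. Its replacement number is $k$. Forks are the only obstruction to a small replacement number.

\begin{lemma}\label{lem:fork}
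If $\cC$ is minor-closed and $\rho(\cC)\ge k\ge1$, then $\cC$ contains the $k$-fork and the strategy set $\{\{a\}\}$.
\end{lemma}

For a regular superpolynomial $l$ and large $u$, put $g_l(u)=\eta_l(l^{-1}(e^u))$. This is the elasticity at the congestion where the latency equals $e^u$.

\begin{lemma}\label{lem:growth}
Let $\cL$ be regular and $l,\tl\in\cL$.
\begin{enumerate}
\item[(a)] If $\eta_l$ is eventually bounded, then $l$ is polynomially bounded and $\sup_{x\ge0}l(2x)/l(x)<\infty$. Otherwise $\eta_l$ is eventually non-decreasing and tends to $\infty$, $l$ outgrows every polynomial, and $l((1-\delta)x)/l(x)\to0$ for each $\delta\in(0,1)$.
\item[(b)] A superpolynomial $l$ is $e^{O(\sqrt x)}$ if and only if $\beta_l<\infty$. In that case $\alpha_l\le1/2$ and $g_l'(u)\to\alpha_l$. Moreover, for $x\to\infty$ and $h=o(x)$,
\begin{equation}\label{eq:local}
\eta_l(x+h)=(1+o(1))\,\eta_l(x),\qquad
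\log\frac{l(x+h)}{l(x)}=(1+o(1))\,\frac{\eta_l(x)\,h}{x}.
\end{equation}
\item[(c)] Superpolynomial $l$ and $\tl$ are power-equivalent if and only if $0<\lim_{u\to\infty}g_l(u)/g_{\tl}(u)<\infty$.
\end{enumerate}
\end{lemma}

We use two cases of \eqref{eq:local} repeatedly. With $\eta=\eta_l(x)$,
\begin{align}
\frac{l(x+w)}{l(x)}&=1+\frac{w\beta_l+o(1)}{\eta},\label{eq:step}\\
t\,l(t)&=(e^{-s}+o(1))\,x\,l(x)\qquad\text{for } t=x(1-s/\eta).\label{eq:shed}
\end{align}
The second estimate is uniform for $s$ in a bounded interval. Together they suggest where the threshold lies. One player changes a latency by a fraction of about $w\eta/x$. Changing the congestion by that same fraction changes the cost by a factor of about $e^{w\eta^2/x}$.

When $\cL$ is regular and moderate with a superpolynomial member $l^\circ$, and $k\ge1$ is given, we write
\[
g=g_{l^\circ},\qquad \alpha^\circ=\alpha_{l^\circ},\qquad A_l=\alpha_l\log k+w\beta_l .
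\]
For $l\in\cL^+$ we have $g_l(u)/u\to\alpha_l$ by Lemma~\ref{lem:growth}(b). Hence
\begin{equation}\label{eq:gamma}
g_l(u)=(\gamma_l+o(1))\,g(u),\qquad \alpha_l=\gamma_l\,\alpha^\circ .
\end{equation}

\section{Price of Anarchy Lower Bounds}

Our lower bounds for Nash equilibria all come from one construction. A \emph{layered game of width $k$} has levels $j=0,\dots,J$. Level $j$ is described by a function $l_j\in\cL$, a real number $f_j\ge0$, and integers $n_j$ and $m_j$. Here $n_0=m_J=0$, and the other $n_j$ and $m_j$ are positive. The level has $N_j$ resources with latency $l_j$, where the integers $N_j\ge k$ are chosen so that
\begin{equation}\label{eq:count}
N_j\,m_j=k\,N_{j+1}\,n_{j+1}\qquad(0\le j<J).
\end{equation}

Each resource $r$ of level $j$ carries \emph{fixed players} of total weight $f_j$, whose only strategy is $\{r\}$. They have weight $w$, except for one lighter player when $f_j$ is not a multiple of $w$. The resource is also the \emph{home} of $n_j$ \emph{movers} of weight $w$. List the movers of level $j+1$, and give them successive \emph{blocks} of $k$ resources of level $j$ in cyclic order. By \eqref{eq:count}, each resource of level $j$ lies in exactly $m_j$ blocks. A mover has two strategies, its home and its block. By Lemma~\ref{lem:fork}, the game is in $\cG(\cC,\cL,w)$ for every minor-closed $\cC$ with $\rho(\cC)\ge k$.

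Let $S$ be the state with all movers at home, and $\oS$ the state with all movers on their blocks. In these states, a resource of level $j$ has congestion
\[
x_j=f_j+wn_j\qquad\text{and}\qquad t_j=f_j+wm_j ,
\]
respectively. A mover of level $j+1$ who deviates from $S$ pays $k\,l_j(x_j+w)$. So $S$ is a pure Nash equilibrium whenever
\begin{equation}\label{eq:nash}
l_{j+1}(x_{j+1})\le k\,l_j(x_j+w)\qquad(0\le j<J).
\end{equation}

\begin{lemma}\label{lem:unbounded}
Let $\cC$ be minor-closed with $\rho(\cC)\ge1$, and let $\cL$ be regular with a superpolynomial member. In each of the following cases, $\cG(\cC,\cL,w)$ contains layered games that satisfy \eqref{eq:nash}, have all weights equal to $w$, and have arbitrarily large $SC(S)/SC(\oS)$:
\begin{enumerate}
\item[(a)] $\rho(\cC)=\infty$;
\item[(b)] some member of $\cL$ is not $e^{O(\sqrt x)}$;
\item[(c)] all members of $\cL$ are $e^{O(\sqrt x)}$, but two unbounded members are not power-equivalent.
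\end{enumerate}
In cases (b) and (c) the games have width $1$.
\end{lemma}

The tight bound uses many levels. In passing from $S$ to $\oS$, each intermediate level sends its load down and receives almost the same load from above. The changes are tuned so that the total cost of the levels diverges relative to that of level $0$, which absorbs the remainder.

\begin{lemma}\label{lem:tight}
Let $\cL$ be regular and moderate with a superpolynomial member. Let $k\ge1$ and $0<K<\Lambda_k$. There is a sequence of layered games of width $k$ satisfying \eqref{eq:nash} in which $SC(S)\ge K\cdot SC(\oS)$ and $V(S)/SC(S)\to0$.
\end{lemma}

\section{Price of Anarchy Upper Bounds}

\subsection{Convex Reweighting of Best Responses}

A player minimizes a sum of latencies, whereas the optimum responds to the marginal costs $(1+\eta_l(x))\,l(x)$. For superpolynomial $l$, these differ by an unbounded factor that varies between resources. The next lemma shows that, when the replacement number is finite, a best response remains nearly best after any convex change of the cost scale.

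\begin{lemma}\label{lem:convex}
Let $\rho(\cS)\le k$ with $k\ge1$. Give the resources costs $c_r\ge0$, and let $S\in\cS$ minimize $\sum_{r\in S}c_r$. Then for every $S'\in\cS$ and every convex non-decreasing $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$,
\[
\sum_{r\in S}k\,\varphi(c_r/k)\ \le\ \sum_{r\in S'}\varphi(c_r).
\]
\end{lemma}

\subsection{Reduction to a Single Resource}

Let $\cL$ be regular and moderate with a superpolynomial member, and let $k\ge1$. We choose $\varphi$ so that $\varphi(l(x))$ is asymptotically proportional to the marginal cost. Let $\mu$ attain the minimum in \eqref{eq:Lambda}. Fix $u_0$ such that $g$ is non-decreasing on $[u_0,\infty)$ and $g(u_0)\ge\mu$. Define
\begin{equation}\label{eq:phi}
\psi(z)=\frac{g(\max\{\log z,u_0\})}{\mu},\qquad
\varphi(c)=\int_0^c\psi(z)\,dz,\qquad
H(c)=\frac{k\,\varphi(c/k)}{c}-1 .
\end{equation}
The function $\psi$ is non-decreasing and at least $1$. So $\varphi$ is convex, and $H$ is non-negative and non-decreasing.

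\begin{lemma}\label{lem:resource}
For every $K>\Lambda_k$ there is a constant $D$ with the following property. For every $l\in\cL$, every $t\ge0$, and every random variable $X\ge0$ with finitely many values,
\begin{equation}\label{eq:resource}
t\,\varphi\big(\E\,l(X+w)\big)-H\big(\E\,l(X)\big)\,\E[X\,l(X)]\ \le\ K\,t\,l(t)+D\,t .
\end{equation}
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\cL$ be regular and moderate with a superpolynomial member. Let $k\ge1$ and $K>\Lambda_k$. There is a constant $D=D(\cL,k,w,K)$ such that
\[
SC(\sigma)\ \le\ K\cdot SC(S^*)+D\cdot V(S^*)
\]
for every mixed Nash equilibrium $\sigma$ of every game with latencies in $\cL$, weights at most $w$ and replacement numbers at most $k$.
\end{theorem}

\begin{proof}
Let $X_r$ be the random congestion of $r$ under $\sigma$, and let $X_r^{-i}$ be the part due to players other than $i$. Let $p_{i,r}$ be the probability that $i$ uses $r$. Put
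\[
c_r=\E\,l_r(X_r),\qquad c_{i,r}=\E\,l_r(X_r^{-i}+w_i),\qquad \bar c_r=\E\,l_r(X_r+w).
\]
Since $X_r\le X_r^{-i}+w_i\le X_r+w$, we have $c_r\le c_{i,r}\le\bar c_r$. By independence,
\begin{equation}\label{eq:indep}
\E[X_r\,l_r(X_r)]=\sum_i w_i\,p_{i,r}\,c_{i,r}.
\end{equation}

Every strategy used by $i$ has minimum cost in $\cS_i$ for the costs $(c_{i,r})_{r\in R}$. Apply Lemma~\ref{lem:convex} to each such strategy, with $S'=S_i^*$, and average. Since $H$ and $\varphi$ are non-decreasing,
\[
\sum_r p_{i,r}\,c_{i,r}\,(1+H(c_r))\ \le\ \sum_r p_{i,r}\,k\,\varphi(c_{i,r}/k)\ \le\ \sum_{r\in S_i^*}\varphi(\bar c_r).
\]
Multiply by $w_i$, sum over $i$, and use \eqref{eq:indep}. With $t_r=C_r(S^*)$, this gives
\[
SC(\sigma)\ \le\ \sum_r\Big(t_r\,\varphi(\bar c_r)-H(c_r)\,\E[X_r\,l_r(X_r)]\Big).
\]
By Lemma~\ref{lem:resource}, the term for $r$ is at most $K\,t_r\,l_r(t_r)+D\,t_r$.
\end{proof}

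\noindent\emph{Remark}: The theorem holds with the same constants when resources have arbitrary capacities $\kappa_r\ge1$, that is, latencies $l(x/\kappa_r)$ with $l\in\cL$. Apply Lemma~\ref{lem:resource} to $X_r/\kappa_r$ and $t_r/\kappa_r$, note that $w/\kappa_r\le w$, and multiply by $\kappa_r$.

\section{$PoA$: Structural Characterizations}

We now combine the lower and upper bounds.

\begin{proof}[Proof of Result~\ref{res:class}]
In case (i), every game has one state.

In case (ii), Lemma~\ref{lem:growth}(a) gives a $d\ge1$ with $l(2x)\le d\,l(x)$ for all $l\in\cL$ and $x\ge0$. If $x\ge2dt$, then $t\,l(x+t)\le t\,d\,l(x)\le x\,l(x)/2$. Otherwise $t\,l(x+t)\le\lambda\,t\,l(t)$, where $\lambda=d^{\lceil\log_2(2d+1)\rceil}$. No player gains by moving to its optimal strategy, so in the notation of the last proof,
\[
SC(\sigma)\le\sum_r t_r\,\E\,l_r(X_r+t_r)\le\tfrac12SC(\sigma)+\lambda\,SC(S^*).
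\]
The $PoA$ is therefore at most $2\lambda$.

If (iii) holds and (ii) does not, Theorem~\ref{thm:upper} bounds the $PoA$ by $K+D/\min_{l\in\cL}l(0)$.

If none of the three conditions holds, then $\rho(\cC)\ge1$, some member of $\cL$ is superpolynomial, and one of the cases of Lemma~\ref{lem:unbounded} applies.
\end{proof}

\begin{proof}[Proof of Result~\ref{res:exact}]
Let $K>\Lambda_k$. By Theorem~\ref{thm:upper}, a game with $SC(S^*)\ge M\,V(S^*)$ has $PoA$ at most $K+D/M$. Hence $PoA^\infty\le\Lambda_k$.

Now let $0<K<\Lambda_k$. The games of Lemma~\ref{lem:tight} have a pure equilibrium $S$ that costs at least $K$ times the optimum. Each player uses one resource in $S$ and at most $k$ in any state. So $V(S^*)\le k\,V(S)=o(SC(S))$. By Result~\ref{res:class}, $SC(S)=O(SC(S^*))$. Thus $SC(S^*)/V(S^*)\to\infty$, and $PoA^\infty\ge K$.

For a single function, $\gamma_l=1$, and the minimum of $e^{\mu-1}/\mu$ is $1$.
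\end{proof}

\begin{proof}[Proof of Result~\ref{res:fragile}]
For coarse correlated equilibria, give all players weight $w$. Fix an integer $h\ge1$ with $\delta=l((h+1)w)-l(hw)>0$, and an integer $q\ge2$. For large $n$, let $x=qnw$ and $N=\lceil 2n\,l(x)/(h\delta)\rceil$. One resource, the hub, carries $(q-1)n$ fixed players. There are $N$ other resources and $hN$ free players, each of whom may use any one resource.

Assign the free players uniformly at random to the non-hub resources, $h$ to each. Then move a uniformly random set of $n$ free players to the hub. The expected cost of a free player is at most
\[
l(hw)+\frac{n\,l(x)}{hN}\le l(hw)+\frac\delta2 .
\]
Suppose that the player always used one given non-hub resource. With probability at least $1-(n+1)/N=1-o(1)$, it would find $h$ others there and pay $l(hw)+\delta$. Always using the hub would cost at least $l(x/2)$, which tends to infinity. So for large $n$ the distribution is a coarse correlated equilibrium, of cost at least $x\,l(x)$. The state before the move costs at most
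\[
x\,l((1-1/q)x)+Nhw\,l(hw)=\big(o(1)+O(1/q)\big)\,x\,l(x),
\]
where the implied constant depends only on $l$, $w$ and $h$. Let $n\to\infty$ and then $q\to\infty$.

For approximate equilibria, Lemma~\ref{lem:unbounded}(b) lets us assume $\beta_l<\infty$. Repeat the construction in the proof of Lemma~\ref{lem:tight} with $k=1$, the single function $l$ and an arbitrary $s>0$, but define $x_{j+1}$ by $l(x_{j+1})=(1+\epsilon)\,l(x_j)$. Then $S$ is a $(1+\epsilon)$-approximate equilibrium. The level costs satisfy $T_{j+1}/T_j\to1+\epsilon$, so their sum diverges. In $\oS$, level $j\ge1$ costs at most $(e^{-s}+o(1))T_j$, and level $0$ costs a constant. Hence $\liminf_{J\to\infty}SC(S)/SC(\oS)\ge e^s$.
\end{proof}

Finally we turn to networks. In a routing game, the resources are the edges of a graph, and the strategies of a player are the simple paths between its two terminals.

\begin{theorem}
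Fix $k\ge2$, $w>0$ and a regular latency function $l$. Consider routing games with weights at most $w$ and latency $l$ on every edge.
\begin{enumerate}
\item Over directed networks in which the players' paths have at most $k$ edges, the $PoA$ is bounded if and only if $l(x)=e^{O(\sqrt x)}$.
\item Over undirected networks with no cycle longer than $k+1$, the $PoA$ is bounded if $l(x)=e^{O(\sqrt x)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The replacement numbers are at most $k$ in both families. This is immediate for the first. For the second, an edge $a\in S\setminus S'$ lies on a cycle in the symmetric difference of the paths $S$ and $S'$, and the edges of that cycle outside $S$ replace $a$. Result~\ref{res:class} now gives both upper bounds.

For the converse in the first family, take the singleton games of Lemma~\ref{lem:unbounded}(b). Turn each resource into an edge from a new vertex to a common sink. Give each player its own source, with an edge to the tail of each resource it may use. This adds $l(w)$ to every player's cost in every state, so $S$ remains an equilibrium. Every player already paid at least $l(w)$, so $SC(\oS)$ at most doubles.
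\end{proof}

\section{Conclusions}

For minor-closed strategy sets and finite regular sets of latencies, we have determined when the price of anarchy is bounded. The strategy sets enter only through the replacement number. When it is finite and positive, a common latency may grow as fast as $e^{O(\sqrt x)}$ and no faster. For superpolynomial latencies in this range, the same number also fixes the exact heavy-load value.

Our classification restricts each player's strategy set and lets different sets overlap freely. A graph class also restricts the overlaps, and it remains to find the threshold for each minor-closed class of networks. It is also open whether the bounds of case (iii) extend to correlated equilibria, which lie between the mixed equilibria of Theorem~\ref{thm:upper} and the coarse ones of Result~\ref{res:fragile}.

\begin{thebibliography}{99}
\small
\bibitem{ARV} H.~Ackermann, H.~R\"oglin and B.~V\"ocking. On the impact of combinatorial structure on congestion games. \emph{J. ACM} 55, 2008.
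\bibitem{Aland} S.~Aland, D.~Dumrauf, M.~Gairing, B.~Monien and F.~Schoppmann. Exact price of anarchy for polynomial congestion games. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{AAE} B.~Awerbuch, Y.~Azar and A.~Epstein. The price of routing unsplittable flow. \emph{STOC}, 2005.
\bibitem{BGR} K.~Bhawalkar, M.~Gairing and T.~Roughgarden. Weighted congestion games: the price of anarchy, universal worst-case examples, and tightness. \emph{ACM Trans. Econ. Comput.} 2, 2014.
\bibitem{BV} V.~Bil\`o and C.~Vinci. On the impact of singleton strategies in congestion games. \emph{ESA}, 2017.
\bibitem{CFKKM} I.~Caragiannis, M.~Flammini, C.~Kaklamanis, P.~Kanellopoulos and L.~Moscardelli. Tight bounds for selfish and greedy load balancing. \emph{Algorithmica} 61, 2011.
\bibitem{CK} G.~Christodoulou and E.~Koutsoupias. The price of anarchy of finite congestion games. \emph{STOC}, 2005.
\bibitem{CCMS} R.~Colini-Baldeschi, R.~Cominetti, P.~Mertikopoulos and M.~Scarsini. When is selfish routing bad? The price of anarchy in light and heavy traffic. \emph{Oper. Res.} 68, 2020.
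\bibitem{CCS} R.~Colini-Baldeschi, R.~Cominetti and M.~Scarsini. On the price of anarchy of highly congested nonatomic network games. arXiv:1605.03081, 2016.
\bibitem{Fot} D.~Fotakis. Congestion games with linearly independent paths: convergence time and price of anarchy. \emph{Theory Comput. Syst.} 47, 2010.
\bibitem{KBS} R.~Kannan, C.~Busch and P.~Spirakis. The price of anarchy is unbounded for congestion games with superpolynomial latency costs. arXiv:1308.4101, 2013.
\bibitem{KP} E.~Koutsoupias and C.~Papadimitriou. Worst-case equilibria. \emph{STACS}, 1999.
\bibitem{Mes} J.~Mestre. Greedy in approximation algorithms. \emph{ESA}, 2006.
\bibitem{PG} D.~Paccagnan and M.~Gairing. In congestion games, taxes achieve optimal approximation. arXiv:2105.07480, 2021.
\bibitem{Pig} A.~C.~Pigou. \emph{The Economics of Welfare}. Macmillan, 1920.
\bibitem{Ros} R.~W.~Rosenthal. A class of games possessing pure-strategy Nash equilibria. \emph{Int. J. Game Theory} 2, 1973.
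\bibitem{Rough} T.~Roughgarden. Intrinsic robustness of the price of anarchy. \emph{J. ACM} 62, 2015.
\bibitem{STZ} S.~Suri, C.~D.~T\'oth and Y.~Zhou. Selfish load balancing and atomic congestion games. \emph{Algorithmica} 47, 2007.
\bibitem{Wil} A.~J.~Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. \emph{J. Amer. Math. Soc.} 9, 1996.
\bibitem{WMCX} Z.~Wu, R.~H.~M\"ohring, Y.~Chen and D.~Xu. Selfishness need not be bad. \emph{Oper. Res.} 69, 2021.
\bibitem{WMRX} Z.~Wu, R.~H.~M\"ohring, C.~Ren and D.~Xu. A convergence analysis of the price of anarchy in atomic congestion games. arXiv:2007.14769, 2020.
\end{thebibliography}

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:fork}]
Take $\cS\in\cC$ with $\rho(\cS)\ge k$. For some $S,S'\in\cS$ and $a\in S\setminus S'$, a smallest $B\subseteq S'\setminus S$ such that $(S\setminus\{a\})\cup B$ contains a strategy has $|B|\ge k$. Delete all resources outside $S\cup B$, and contract those of $S\setminus\{a\}$.

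A set $Y\subseteq\{a\}\cup B$ contains a strategy of the resulting family exactly when $Y\cup(S\setminus\{a\})$ contains a member of $\cS$. This holds when $a\in Y$. When $a\notin Y$, it holds only for $Y=B$, by minimality. So the family is $\{\{a\},B\}$. Contracting $|B|-k$ elements of $B$ gives the $k$-fork. Deleting an element of $B$ gives $\{\{a\}\}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
For large $x$ and $y$,
\begin{equation}\label{eq:integral}
\log\frac{l(y)}{l(x)}=\int_x^y\frac{\eta_l(z)}{z}\,dz .
\end{equation}

(a) The elasticity is non-negative and eventually monotone, so it is eventually bounded or tends to $\infty$. For large $x$, all the claims follow from \eqref{eq:integral}. On a bounded range $x\le x_0$, we have $l(2x)/l(x)\le l(2x_0)/l(0)$.

(b) By l'H\^opital's rule, $\log l(x)/\sqrt x\to2\sqrt{\beta_l}$ and $\log\eta_l(x)/\log x\to\alpha_l$. The first limit gives the equivalence. If $\beta_l<\infty$, then $\eta_l(x)=O(\sqrt x)$, and the second limit gives $\alpha_l\le1/2$. For $u=\log l(x)$, the chain rule gives $g_l'(u)=x\eta_l'(x)/\eta_l(x)\to\alpha_l$. This quantity is also the derivative of $\log\eta_l$ with respect to $\log x$. Its boundedness gives the first estimate in \eqref{eq:local}, and \eqref{eq:integral} then gives the second.

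(c) Let $h_l(u)=\log l^{-1}(e^u)$. Then $h_l(u)\to\infty$ and $h_l'=1/g_l$. By l'H\^opital's rule, $h_{\tl}/h_l$ has the same limit as $g_l/g_{\tl}$. Power-equivalence says exactly that $1/p\le h_{\tl}(u)/h_l(u)\le p$ for some $p$ and all large $u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:unbounded}]
(a) This is Pigou's example, with a large block in the role of the constant link. Use $J=1$ and a superpolynomial $l$ on both levels. For integers $q\ge2$ and $n\ge1$, let $x=qnw$ and
\[
f_0=0,\qquad m_0=1,\qquad f_1=(q-1)nw,\qquad n_1=n,\qquad k=\lceil l(x)/l(w)\rceil .
\]
Then \eqref{eq:nash} holds, $SC(S)=N_1x\,l(x)$ and $N_0=kN_1n$. Since $k\,l(w)\le2\,l(x)$,
\[
\frac{SC(\oS)}{SC(S)}\le\frac{l((1-1/q)x)}{l(x)}+\frac2q .
\]
Let $n\to\infty$, using Lemma~\ref{lem:growth}(a), and then let $q\to\infty$.

\medskip
(b) Some $l\in\cL$ is superpolynomial with $\beta_l=\infty$. Use it on every level, with $k=1$, $f_j=0$, $n_j=j$, and $m_j=m$ for $j<J$. Then $x_j=jw$, so \eqref{eq:nash} holds. By \eqref{eq:count}, $N_j$ is proportional to $m^j/j!$. Every congestion in $\oS$ is at most $mw$. If $Z$ is a Poisson variable with mean $m$, it follows that
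\[
\liminf_{J\to\infty}\frac{SC(S)}{SC(\oS)}\ \ge\ \frac{\E[Z\,l(wZ)]}{m\,l(wm)}\ \ge\ \Pr[Z\ge m+\sqrt m]\cdot\frac{l(w(m+\sqrt m))}{l(wm)} .
\]
(The same Poisson ratio governs the hardness of approximating the optimum in \cite{PG}.) As $m\to\infty$, the probability has a positive limit by the central limit theorem. For any constant $b$, we have $\eta_l(z)\ge b\sqrt z$ for large $z$. By \eqref{eq:integral}, the logarithm of the last quotient is then at least $b\sqrt{w/2}$ for large $m$. So the bound tends to infinity.

\medskip
(c) We can choose a superpolynomial $l\in\cL$ and an unbounded $\tl\in\cL$ such that
\[
\frac{1+\eta_{\tl}(y)}{\eta_l(x)}\to0\qquad\text{as } l(x)=\tl(y)\to\infty .
\]
If some unbounded member is polynomially bounded, take it as $\tl$ and use Lemma~\ref{lem:growth}(a). Otherwise use Lemma~\ref{lem:growth}(c).

Let $x\to\infty$ through multiples of $w$, and choose $y$ with $\tl(y)=l(x)$. Put $\eta=\eta_l(x)=O(\sqrt x)$ and $\zeta=1+\eta_{\tl}(y)=O(\sqrt y)$. Fix $s>0$. Take $J=k=1$, $l_0=\tl$, $l_1=l$, and
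\[
f_0=w\Big\lfloor\frac yw\Big\rfloor,\qquad
m_0=\Big\lfloor\frac{y}{w\zeta}\Big\rfloor,\qquad
n_1=\Big\lceil\frac{sx}{w\eta}\Big\rceil,\qquad
f_1=x-wn_1 .
\]
Condition \eqref{eq:nash} holds because $f_0+w>y$. Also $SC(S)\ge N_1x\,l(x)$.

In $\oS$, level $1$ costs $(e^{-s}+o(1))N_1x\,l(x)$ by \eqref{eq:shed}. At level $0$ we have $t_0\le y(1+1/\zeta)\le2y$. Since $\eta_{\tl}=O(\zeta)$ on $[y,2y]$, equation \eqref{eq:integral} gives $\tl(t_0)=O(l(x))$. So level $0$ costs
\[
\frac{N_1n_1}{m_0}\cdot O\big(y\,l(x)\big)=O\Big(\frac{s\zeta}{\eta}\Big)\,N_1x\,l(x)=o\big(N_1x\,l(x)\big).
\]
Thus $\liminf SC(S)/SC(\oS)\ge e^s$, and $s$ was arbitrary.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tight}]
\emph{Choice of latency functions.} Let $\mu$ attain the minimum in \eqref{eq:Lambda}, and put $\nu_l=\mu\gamma_l$. The logarithm of the term for $l$ has derivative $(\nu_l-1)/\mu$ with respect to $\mu$. So among the functions attaining the maximum, some has $\nu_l\le1$ and some has $\nu_l\ge1$. Hence there is a probability distribution $\pi$ on these functions with $\sum_l\pi_l/\nu_l=1$. For them, put $s_l=A_l+\nu_l-1$, so that $e^{-s_l}=1/(\Lambda_k\nu_l)$. Then
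\[
\sum_l\pi_l\,e^{-s_l}=\frac1{\Lambda_k},\qquad
\sum_l\pi_l\,\frac{A_l-s_l}{\gamma_l}=\mu\sum_l\pi_l\Big(\frac1{\nu_l}-1\Big)=0 .
\]
Decrease the $s_l$ slightly, and then replace $\pi$ by a nearby rational distribution, so that
\begin{equation}\label{eq:slack}
\sum_l\pi_l\,e^{-s_l}<\frac1K,\qquad
\Delta:=\sum_l\pi_l\,\frac{A_l-s_l}{\gamma_l}>0 .
\end{equation}
Let $l_0,l_1,\dots$ be a periodic sequence, of period $q$, in which each $l$ has frequency $\pi_l$. Write $s_j,A_j,\alpha_j,\beta_j,\gamma_j$ for the parameters of $l_j$. For a single function, this step simply picks $s$ slightly below $A_l$.

\medskip
\emph{The game.} Fix a large $x_0$, and define $x_1,x_2,\dots$ by
\[
l_{j+1}(x_{j+1})=k\,l_j(x_j+w).
\]
Put $c_j=l_j(x_j)$. This sequence increases, and $c_{j+1}/c_j$ is bounded away from $1$ while $c_j$ stays in a bounded range. Hence $c_j\to\infty$ and $x_j\to\infty$. With $\eta_j=\eta_{l_j}(x_j)$, set
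\[
n_0=0,\qquad n_j=\Big\lfloor\frac{x_j}{w}\Big\rfloor\ \ (j\ge1),\qquad
f_j=x_j-wn_j,\qquad
m_j=\Big\lfloor\frac{x_j}{w}\Big(1-\frac{s_j}{\eta_j}\Big)\Big\rfloor .
\]
Since $x_0$ is large, all $m_j$, and all $n_j$ with $j\ge1$, are positive. Stop at level $J$ and reset $m_J=0$. The result is a layered game that satisfies \eqref{eq:nash}.

Divide all costs and volumes by $N_0$. The cost of level $j$ in $S$ becomes $T_j=N_jx_jc_j/N_0$, which does not depend on $J$.

\medskip
\emph{The sum of the $T_j$ diverges.} Asymptotics here are for $j\to\infty$. Let $G_j=g(\log c_j)$, which tends to infinity. We have $\log c_{j+1}-\log c_j=\log k+o(1)$ and $g'\to\alpha^\circ$. Together with \eqref{eq:gamma}, this gives
\begin{equation}\label{eq:G}
G_{j+1}-G_j=\frac{\alpha_j\log k}{\gamma_j}+o(1),\qquad \eta_j=(\gamma_j+o(1))\,G_j .
\end{equation}
In particular, $G_j=O(j)$ and $G_{j+1}/G_j\to1$. Since $\eta_j=O(\sqrt{x_j})$, both $1/x_j$ and $1/x_{j+1}$ are $o(1/G_j)$, which absorbs the rounding errors below. By \eqref{eq:count} and \eqref{eq:step},
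\[
\frac{T_{j+1}}{T_j}
=\frac{wm_j}{x_j}\cdot\frac{x_{j+1}}{wn_{j+1}}\cdot\frac{c_{j+1}}{k\,c_j}
=1+\frac{(w\beta_j-s_j)/\gamma_j+o(1)}{G_j}.
\]
Combining this with \eqref{eq:G},
\[
\log\frac{G_{j+1}T_{j+1}}{G_jT_j}=\frac{(A_j-s_j)/\gamma_j+o(1)}{G_j}.
\]
Over $q$ consecutive indices, the right side sums to $(q\Delta+o(1))/G_j$. So $G_{j+q}T_{j+q}\ge G_jT_j$ for all large $j$, and $G_jT_j$ is bounded away from $0$. Hence $T_j=\Omega(1/j)$ and $\sum_jT_j=\infty$.

\medskip
\emph{The ratio.} In $\oS$, the cost of level $0$ does not depend on $J$. For $1\le j<J$ we have $t_j=x_j(1-(s_j+o(1))/\eta_j)$, so level $j$ costs $(e^{-s_j}+o(1))T_j$ by \eqref{eq:shed}. Level $J$ has congestion below $w$ and costs $o(T_J)$.

The $T_j$ within one period agree up to a factor $1+o(1)$, and their total diverges. Letting $J+1\to\infty$ through multiples of $q$, we obtain
\[
\limsup\frac{SC(\oS)}{SC(S)}\le\sum_l\pi_l\,e^{-s_l}<\frac1K
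\]
by \eqref{eq:slack}. Finally, $V(S)/SC(S)=\big(\sum_{j\le J}T_j/c_j\big)\big/\sum_{j\le J}T_j$. This tends to $0$, because $c_j\to\infty$ and $\sum_jT_j=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Fix $\tau\ge0$, and let $F=\{a\in S\setminus S':c_a>k\tau\}$. Start with $U=S$ and remove the elements of $F$ one at a time, always keeping a strategy inside $U$. To remove $a$, take a strategy $Q\subseteq U$. If $a\notin Q$, simply remove $a$. Otherwise $a\in Q\setminus S'$, and adding at most $k$ elements of $S'$ makes up for its removal. No removed element is ever added back, since $F\cap S'=\emptyset$.

At the end, $U=(S\setminus F)\cup B$ with $B\subseteq S'\setminus S$ and $|B|\le k|F|$. Since $U$ contains a strategy, it costs at least as much as $S$. Writing $z_+=\max\{z,0\}$, we get
\[
\sum_{a\in F}c_a\ \le\ \sum_{b\in B}c_b\ \le\ k|F|\tau+\sum_{b\in S'\setminus S}(c_b-\tau)_+ .
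\]
Move $k|F|\tau$ to the left, and add the inequality $(c_r-k\tau)_+\le(c_r-\tau)_+$ for each $r\in S\cap S'$. This gives
\begin{equation}\label{eq:hinge}
\sum_{r\in S}(c_r-k\tau)_+\ \le\ \sum_{r\in S'}(c_r-\tau)_+ .
\end{equation}
As in the classical theory of majorization, write $\varphi(c)=\int(c-\tau)_+\,d\omega(\tau)$ for a non-negative measure $\omega$ on $[0,\infty)$. Then $k\varphi(c/k)=\int(c-k\tau)_+\,d\omega(\tau)$. Integrating \eqref{eq:hinge} against $\omega$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:resource}]
Since $\cL$ is finite, we may treat one $l$ at a time. Put $c=\E\,l(X)$ and $\bar c=\E\,l(X+w)$. The constant $b=\sup_{z\ge0}l(z+w)/l(z)$ is finite, because $l(0)>0$ and either $l$ is bounded or \eqref{eq:step} holds. Thus $\bar c\le bc$. Since $H\ge0$, for any fixed $c_0$ the choice $D=\varphi(bc_0)$ proves \eqref{eq:resource} whenever $c\le c_0$. This settles the case of bounded $l$.

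It remains to show, for $l\in\cL^+$ and all sufficiently large $c$, that the left side of \eqref{eq:resource} is at most $K\,t\,l(t)$. Define $y$ by $l(y)=c$, and write
\[
\eta=\eta_l(y),\qquad \nu=\mu\gamma_l,\qquad A=A_l,\qquad K_l=\frac{e^{A+\nu-1}}{\nu}\le\Lambda_k<K .
\]
Every $o(1)$ below refers to $y\to\infty$ and is uniform in $X$ and $t$.

Let $\theta(z)=l'(z)/l(z)=\eta_l(z)/z$. We have $z\theta'(z)/\theta(z)\to\alpha_l-1<0$, so $\theta$ is positive and decreasing on some half-line $[z_0,\infty)$.

\medskip
\emph{Step 1: $\E[X\,l(X)]\ge yc$.} The derivative of $1/l$ is $-\theta/l$, so $1/l$ is convex on $[z_0,\infty)$. Its tangent at $y$ gives
\[
\frac{c}{l(z)}\ge1-\theta(y)(z-y)\qquad(z\ge z_0).
\]
For large $y$, this also holds when $0\le z<z_0$. Indeed, the left side is then at least $l(y)/l(z_0)$, and the right side is at most $1+\eta=O(\sqrt y)$. Multiply by $l(z)$, put $z=X$ and take expectations. This gives $\E[(X-y)\,l(X)]\ge0$, as claimed.

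\medskip
\emph{Step 2: a bound on $\bar c$.} Let $y'=y(1-\eta^{-1/2})$. For $z\ge y'$ we have $l(z+w)\le e^{w\theta(y')}l(z)$. For $z<y'$ we have $l(z+w)\le b\,l(y')$. By \eqref{eq:local},
\[
\theta(y')=(1+o(1))\frac\eta y,\qquad l(y')=c\,e^{-(1+o(1))\sqrt\eta}=o(c/\eta).
\]
Therefore
\[
\bar c\ \le\ \hat c:=e^{w\theta(y')}c+b\,l(y')=c\Big(1+\frac{w\beta_l+o(1)}{\eta}\Big).
\]

\emph{Step 3: estimates for $\varphi$.} By \eqref{eq:gamma} and \eqref{eq:phi}, $\psi(c)=(1+o(1))\eta/\nu$. Since $g'$ is eventually bounded and $g\to\infty$, we have $\psi(\delta c)/\psi(c)\to1$ for each fixed $\delta>0$. For $0<\delta<1$,
\[
(1-\delta)\,c\,\psi(\delta c)\le\varphi(c)\le c\,\psi(c),
\]
so $\varphi(c)=(1+o(1))\,c\,\psi(c)$. With $P=\varphi(\hat c)$, it follows that
\[
P=(1+o(1))\frac{c\eta}{\nu},\qquad
P-\varphi(c)\le(\hat c-c)\,\psi(\hat c)=\Big(\frac{w\beta_l}{\nu}+o(1)\Big)c .
\]
Also $\psi(z)-\psi(z/k)\to\alpha^\circ(\log k)/\mu=\alpha_l(\log k)/\nu$ as $z\to\infty$. Hence
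\[
\varphi(c)-k\varphi(c/k)=\int_0^c\big(\psi(z)-\psi(z/k)\big)\,dz=\Big(\frac{\alpha_l\log k}{\nu}+o(1)\Big)c .
\]
Adding the two estimates gives $P-k\varphi(c/k)\le(A/\nu+o(1))\,c$.

\medskip
\emph{Step 4: comparison with $t\,l(t)$.} Write $t=y(1-s/\eta)$ with $s$ real. By Steps 1 to 3, the left side of \eqref{eq:resource} is at most
\begin{equation}\label{eq:linear}
tP-H(c)\,yc=yc+y\big(P-k\varphi(c/k)\big)+(t-y)P
\ \le\ \frac{yc}{\nu}\Big(\nu+A+o(1)-(1+o(1))\,s\Big).
\end{equation}
We consider three ranges of $s$.

If $s\ge\nu+A+1$, then \eqref{eq:linear} is negative for large $y$.

If $-1\le s\le\nu+A+1$, apply $z\le e^{z-1}$ with $z=\nu+A-s$. This bounds \eqref{eq:linear} by $yc\,(K_le^{-s}+o(1))$. By \eqref{eq:shed}, $t\,l(t)=yc\,(e^{-s}+o(1))$. Since $K>K_l$ and $e^{-s}$ is bounded away from $0$, the claim holds for large $y$.

If $s<-1$, then $\nu+A+|s|\le(1+\nu+A)|s|\le e^{\nu+A}|s|$. So \eqref{eq:linear} is at most $(1+o(1))\,K_l\,e\,|s|\,yc$. Here $t>y$, and $\eta_l$ is non-decreasing beyond $y$. By \eqref{eq:integral},
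\[
\frac{t\,l(t)}{yc}\ \ge\ \Big(1+\frac{|s|}{\eta}\Big)^{\eta}\ \ge\ \Big(1+\frac1\eta\Big)^{\eta-1}|s|=(e+o(1))\,|s| .
\]
The second inequality uses the tangent at $v=1$ of the convex function $v\mapsto(1+v/\eta)^\eta$. Since $K>K_l$, the claim again holds for large $y$.
\end{proof}

\end{document}
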